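\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\biboptions{authoryear}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Binomial}}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{On the Le Cam distance between sampling without replacement\\ and Gaussian white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
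We extend Nussbaum's white noise theorem to samples of size $n$ drawn without replacement from a fixed population of $N$ units. For H\"older smooth populations recorded on a grid of $d$ cells in $[0,1]^r$, we determine, up to a logarithmic factor on one of its two terms, the Le Cam distance to Gaussian white noise with the finite population correction. Two new thresholds appear. When a positive fraction of the population is sampled, equivalence requires $d = o((N-n)^{2/3})$, however smooth the population is. When only $N^{\alpha}$ units remain unsampled, the critical smoothness is $r(2/\alpha - 3/2)$ instead of $r/2$. For populations whose units give noisy responses, we prove equivalence to a Gaussian experiment in which the finite population correction is an operator depending on the population. This last result includes the census $n = N$.
\end{abstract}

\begin{keyword}
sampling without replacement \sep multivariate hypergeometric distribution \sep finite population correction \sep Gaussian white noise \sep Le Cam distance \sep asymptotic equivalence \sep martingale embedding \sep permutation mixture
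\MSC[2020]{Primary: 62B15, 62D05 Secondary: 62G07, 62G20, 60F17}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $r\in\N$, and divide $[0,1]^r$ into $d$ congruent cubes $I_1,\dots,I_d$, called cells. Consider a population of $N$ units, of which $Np_i$ lie in $I_i$. If $n<N$ units are drawn without replacement, their cell counts have the multivariate hypergeometric probability mass function
\begin{equation}\label{eq:pmf}
P_{N,n,\bb p}(\bb k) := \frac{\prod_{i=1}^d \binom{Np_i}{k_i}}{\binom{N}{n}}, \qquad \bb k\in\N_0^d,\quad \sum_{i=1}^d k_i = n.
\end{equation}
As in the design-based theory of \citet{HR68}, the unknown parameter is the population $\bb p$ itself, or equivalently its histogram $g_{\bb p} := d\sum_i p_i 1_{I_i}$. Put
\[
f := \frac nN, \qquad m := \frac{n}{1-f}, \qquad v := n(1-f).
\]
The classical finite population correction says that, for estimating a mean, the sample is worth about $m$ independent draws. This suggests comparing \eqref{eq:pmf} with the white noise model
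\begin{equation}\label{eq:wn}
\rd Y(x) = 2\sqrt{m\, g_{\bb p}(x)}\,\rd x + \rd W(x), \qquad x\in[0,1]^r.
\end{equation}
For experiments $\mathscr P=\{\PP_\vartheta\}$ and $\mathscr Q=\{\mathbb Q_\vartheta\}$, the deficiency is $\delta(\mathscr P,\mathscr Q) := \inf_T\sup_\vartheta\|T\PP_\vartheta-\mathbb Q_\vartheta\|$, where $T$ runs over Markov kernels and $\|\cdot\|$ is the total variation distance. The Le Cam distance $\Delta(\mathscr P,\mathscr Q)$ is the larger of the two deficiencies.

Our first goal is to bound the Le Cam distance between \eqref{eq:pmf} and \eqref{eq:wn} over smooth populations, at every sampling fraction. Pooling adjacent cells is not a sufficient reduction here, even where the histogram is flat, because the dispersion of the counts carries information about the local sampling fraction. We therefore couple the scores, which are nonlinear in the counts, with normal variables. The coupling (Lemma~\ref{lem:coupling}) is accurate at all scales simultaneously and works in any dimension.

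Our second goal is a matching lower bound. It shows that two effects absent from the independent case are unavoidable. The accuracy of the sample is governed by $m$, whereas its closeness to normality is governed by $v$, and this moves the critical smoothness near a census. Moreover, a population has integer cell sizes, and the rounding this entails limits the admissible number of cells.

Our third goal is to treat continuous observations. We let each unit respond according to its own density, as happens under measurement error or randomized response. A Gaussian equivalent still exists, but its noise is no longer white.

For independent observations on $[0,1]$, \citet{Nu96} proved that density estimation and white noise are asymptotically equivalent when the H\"older smoothness $\beta$ exceeds $1/2$. \citet{BZ98} showed that this fails at $\beta=1/2$, \citet{BCLZ04} gave explicit kernels, and \citet{RS18} found the exact rate for $1/2<\beta\le1$. Without smoothness assumptions, \citet{Ca02} and \citet{Ou21} compared multinomial and normal experiments. \citet{Ou22} obtained the bound $\OO(d/\sqrt n)$ for hypergeometric experiments with $N\ge n^3/d^2$, and raised the possibility of extending the theorems of Nussbaum and of Brown et al.\ to this setting. His bound tends to zero only if $n^2/N\to0$, in which case a sample drawn with replacement contains no repeated unit with high probability. We know of no earlier white noise equivalence in which the finite population correction appears. Samples of noisy responses are the permutation mixtures of \citet{HN24,HN26}, who bounded their divergence from independent samples. A chaos expansion of the relevant likelihood ratio goes back to \citet{HLP24}.

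The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Their practical meaning is that any procedure or risk bound for the white noise model, under a bounded loss, carries over to design-based inference once $n$ is replaced by $m$. Several ingredients of the proofs are borrowed. Localization by a pilot estimator and blockwise coupling of likelihoods follow \citet{Nu96} and \citet{GN02}. Coupling through martingale embeddings follows \citet{Ba83} and \citet{EMZ20}. Hiding an artificial observation by shuffling follows \citet{AGHSV24}. Counting classification errors to bound a deficiency follows \citet{BZ98} and, with non-uniform priors, \citet{RS18}.

\begin{remark}
Unless stated otherwise, the positive constants $c,C$ and those implicit in $\OO(\cdot)$ and $\asymp$ depend only on $r$ and on the parameters $\beta,L$ below. We write $|\cdot|$ for the Euclidean norm and $x\wedge y$ for $\min\{x,y\}$.
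\end{remark}

\section{Results}\label{sec:results}

For $\beta>0$ and $L\ge2$, let $\HH=\HH(\beta,L)$ be the set of densities $g\ge1/L$ on $[0,1]^r$ whose $\beta$-H\"older norm is at most $L$. Given a tolerance $b\ge3$, define the set of smooth populations
\[
\Theta := \bigg\{\bb p\in N^{-1}\N_0^d : \sum_i p_i=1,\ \ \max_i\Big|Np_i-N\int_{I_i}g\Big|\le b\ \text{ for some } g\in\HH\bigg\}.
\]
A bounded $b$ allows only rounding errors. Let $\mathscr P$ and $\mathscr Q$ be the experiments \eqref{eq:pmf} and \eqref{eq:wn}, indexed by $\Theta$. Set
\[
D := m^{r/(2\beta+r)}, \qquad \nu := \frac{N-n}{d}, \qquad \sigma^2 := \frac vd = f\nu.
\]
Thus $D$ is the effective number of parameters, $\nu$ is the average number of unsampled units per cell, and $\sigma^2$ is the order of the variance of a count. With $m_0=m_0(r,\beta,L)$ a large constant, we assume
\begin{equation}\label{eq:A}
m\ge m_0, \qquad d\ge D, \qquad b\,(1+\sigma)\log^8 d\le\nu.
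\end{equation}
The second condition says that the grid is at least as fine as the optimal bandwidth. The third says that the tolerance cannot be detected in a single cell. It holds as soon as $\nu\ge4b^2\log^{16}d$. The distance is governed by
\[
\e_1 := \frac{D}{\sqrt v} \qquad\text{and}\qquad \e_2 := \frac{b\,d\,\sqrt{d\wedge v}}{N-n}.
\]

\begin{theorem}[Le Cam distance upper bound]\label{thm:upper}
Under \eqref{eq:A}, we have
\[
\Delta(\mathscr P,\mathscr Q)\le C\,(\e_1\log^{10}d+\e_2).
\]
\end{theorem}

Both terms are necessary. We do not determine whether the logarithm can be removed.

\begin{theorem}[Le Cam distance lower bound]\label{thm:lower}
Under \eqref{eq:A}, we have
\[
\Delta(\mathscr P,\mathscr Q)\ge c\,\min\{1,\ \e_1+\e_2\}.
\]
\end{theorem}

Together, the two bounds give necessary and sufficient conditions for equivalence.

\begin{corollary}\label{cor:thresholds}
Fix $b$, and let $n\to\infty$ with \eqref{eq:A} in force and $\log d=\OO(\log n)$.
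\begin{itemize}
\item[(i)] If $\limsup n/N<1$, then $\Delta(\mathscr P,\mathscr Q)\to0$ if and only if
\[
\beta>\frac r2 \qquad\text{and}\qquad d=o\big(\max\{N^{2/3},\,N/\sqrt n\}\big).
\]
\item[(ii)] If $N-n\asymp N^{\alpha}$ with $0<\alpha<1$, then $\Delta(\mathscr P,\mathscr Q)\to0$ if and only if
\[
\beta>r\Big(\frac2\alpha-\frac32\Big) \qquad\text{and}\qquad d=o\big((N-n)^{2/3}\big).
\]
\end{itemize}
\end{corollary}

The first part of the next corollary turns the finite population correction into an equivalence of experiments. The second is the limit $N=\infty$, which is needed for Theorem~\ref{thm:noisy}. It is Nussbaum's theorem when $r=1$, and it was anticipated for $r>1$ by \citet[Section~2]{RS18}.

\begin{corollary}\label{cor:iid}
\begin{itemize}
\item[(i)] Under \eqref{eq:A}, the bound of Theorem~\ref{thm:upper} also holds for the distance between $\mathscr P$ and the experiment of $\lceil m\rceil-1$ draws with replacement from the same population.
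\item[(ii)] If $\beta>r/2$, then observing $n$ independent draws from $g\in\HH$ is asymptotically equivalent to observing $2\sqrt{ng}\,\rd x+\rd W$.
\end{itemize}
\end{corollary}

Now suppose that unit $u$, if sampled, gives a response with density $g_u$ on $[0,1]^r$. We draw $n\le N$ units without replacement and observe their conditionally independent responses, but not their labels. Define the mean density and an operator on $L^2([0,1]^r)$ by
\[
\bar g := \frac1N\sum_{u=1}^N g_u, \qquad A := \frac1N\sum_{u=1}^N\frac{g_u-\bar g}{\sqrt{\bar g}}\otimes\frac{g_u-\bar g}{\sqrt{\bar g}}.
\]
Fix $\gamma<1$ and a set $\mathcal C$ of densities that is uniformly bounded and relatively compact in $L^2$. Let $\overline{\mathscr P}$ be this sampling experiment, indexed by all $(g_1,\dots,g_N)\in\mathcal C^N$ with $\bar g\in\HH$ and $f\|A\|_{\mathrm{op}}\le\gamma$. Let $\overline{\mathscr Q}$ be the experiment that observes the Gaussian process on $L^2$ with
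\[
\text{mean }\ 2\sqrt{n\bar g} \qquad\text{and}\qquad \text{covariance operator }\ I-fA.
\]

\begin{theorem}[Equivalence for noisy responses]\label{thm:noisy}
If $\beta>r/2$, then $\Delta(\overline{\mathscr P},\overline{\mathscr Q})\to0$ as $n\to\infty$, uniformly in $N\ge n$.
\end{theorem}

\begin{remark}
If $g_u\ge a\bar g$ for all $u$, where $0\le a\le1$, then Jensen's inequality gives $\|A\|_{\mathrm{op}}\le(1-a)^2$. Hence Theorem~\ref{thm:noisy} covers every population in $\HH^N$, including the census $n=N$. If each response is uniform on the cell of its unit, then $A$ is the projection onto the step functions orthogonal to $\sqrt{\bar g}$. On those functions, $I-fA$ is the usual factor $1-f$.
\end{remark}

\section{Proofs}\label{sec:proofs}

Write $\lambda:=\log d$ and $\theta_i:=Np_i$. Under \eqref{eq:A}, we have $\theta_i\asymp N/d$ and $cD\le v\le m\le d^{C}$. A quantity is called \emph{negligible} if it is $\OO(e^{-c\lambda^2})$. It remains so after multiplication by a fixed power of $d$.

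By sufficiency, $\mathscr Q$ amounts to observing independent $Y_i\sim\mathrm{Normal}(2\sqrt{mp_i},1)$. Let $\mathscr B$ be the experiment that observes independent $K_i\sim\Bin(\theta_i,f)$. Conditionally on their total, these are the counts of a sample without replacement.

The Hellinger distance $H$ dominates the total variation, and $H^2$ is subadditive over products. To avoid computing normalizing constants, we use the Hilbert space inequality
\begin{equation}\label{eq:normalize}
\big|\,x/|x|-x'/|x'|\,\big|\le2\,|x-x'|/|x|.
\end{equation}

Theorem~\ref{thm:upper} rests on four lemmas.

\begin{lemma}[Multiscale coupling]\label{lem:coupling}
Let $S_i=\int_0^1\Gamma_i\,\rd B_i$, $1\le i\le\ell$, where the $B_i$ are independent Brownian motions, $\Gamma_i>0$ is adapted to $B_i$, and $\EE\Gamma_i(t)^2=1$. Let $0=\Pi_{-1}\le\Pi_0\le\dots\le\Pi_J=I$ be orthogonal projections of $\R^\ell$. Put $\Delta_j:=\Pi_j-\Pi_{j-1}$, $w_j:=\max_i(\Pi_j)_{ii}$, and
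\[
\|\bb h\|_*:=\sum_{j=0}^J\sqrt{w_j}\,|\Delta_j\bb h|, \qquad V(a):=\max_i\int_0^{1-a}\Var\big(\Gamma_i(t)^2\big)\,\rd t.
\]
Then there is a standard normal vector $\bb Z$, on the same probability space, such that
\[
\EE\langle\bb h,\bb S-\bb Z\rangle^2\le4V(a)\|\bb h\|_*^2+4a|\bb h|^2 \qquad\text{for all }\bb h\in\R^\ell,\ a\in[0,1].
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:coupling}]
Fix $t$. Let $\Gamma:=\mathrm{diag}(\Gamma_i(t))$, $F:=\Gamma^2-I$, and
\[
E:=\sum_j\big(\Pi_{j-1}+\tfrac12\Delta_j\big)F\Delta_j, \qquad\text{so that}\qquad E+E^{\top}=F.
\]
Solve $\dot M_s=(M_s^{\top})^{-1}E$ with $M_0=I$. Along the solution, $M_s^{\top}M_s=(1-s)I+s\Gamma^2$. The solution therefore exists on $[0,1]$, and $\|M_s^{-1}\|_{\mathrm{op}}\le(1-s)^{-1/2}$. The matrix $U:=M_1\Gamma^{-1}$ is orthogonal and depends continuously on $\Gamma$. It satisfies
\[
|\Gamma\bb h-U^{\top}\bb h|=|M_1\bb h-\bb h|\le2|E\bb h|\le2\sum_j|\Pi_jF\Delta_j\bb h|.
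\]
By L\'evy's theorem, $\bb Z:=\int_0^1U\,\rd\bb B$ is standard normal. By It\^o's isometry,
\[
\EE\langle\bb h,\bb S-\bb Z\rangle^2=\int_0^1\EE|\Gamma\bb h-U^{\top}\bb h|^2\,\rd t.
\]
The diagonal entries of $F$ are independent and centered, so $\EE|\Pi_jF\bb x|^2=\sum_i\Var(\Gamma_i^2)\,x_i^2\,(\Pi_j)_{ii}$. Minkowski's inequality then bounds the integral over $[0,1-a]$ by $4V(a)\|\bb h\|_*^2$. On $[1-a,1]$, the integrand is at most $4|\bb h|^2$.
\end{proof}

We apply this to the scores of the cells. Let $\theta_\circ\asymp N/d$ be an integer, let $K\sim\Bin(\theta_\circ,f)$, and put
\[
y:=K-f\theta_\circ, \qquad \nu_\circ:=(1-f)\theta_\circ\asymp\nu, \qquad \sigma_\circ^2:=f\nu_\circ\asymp\sigma^2.
\]
For an integer $u$, the log-likelihood ratio of $\Bin(\theta_\circ+u,f)$ against $\Bin(\theta_\circ,f)$ equals, on their common support,
\begin{equation}\label{eq:LR}
W_u(y)=-\sum_{j=1}^{u}\log\frac{\nu_\circ+j-y}{\nu_\circ+(1-f)j},
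\end{equation}
where $\sum_{j=1}^u$ means $-\sum_{j=u+1}^0$ if $u<0$. Let $y_0:=(1+\sigma)\lambda^2\le\nu\lambda^{-6}$, and let $\bar y$ be $y$ clipped to $[-y_0,y_0]$. By Bernstein's inequality, $\PP(|y|>y_0/2)$ is negligible. Define
\[
s(y):=-\nu_\circ\log(1-y/\nu_\circ), \qquad S:=\frac{s(\bar y)-\EE s(\bar y)}{\sqrt{\Var\, s(\bar y)}}.
\]

\begin{lemma}[The score of one cell]\label{lem:score}
\begin{itemize}
\item[(a)] The law of $S$ has a representation as in Lemma~\ref{lem:coupling} for which $V(a)\le Ca$ at $a=1\wedge C\sigma^{-2}$, and $V(v^{-2})\le C\lambda^9/\sigma^2$.
\item[(b)] Let $u$ be an integer with $|u|\,y_0=\OO(\nu)$, and let $h:=2\sqrt{m/N}\,(\sqrt{\theta_\circ+u}-\sqrt{\theta_\circ})$. The squared Hellinger distance between $\Bin(\theta_\circ+u,f)$ and the law of $K$ tilted by $e^{hS}$ is at most $Ch^4/\sigma^2$ plus a negligible term.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:score}]
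We have $s(y)=y+y^2/(2\nu_\circ)+\OO(|y|^3/\nu^2)$ for $|y|\le y_0$. Also $|\EE y^3|\le\sigma_\circ^2$ and $\EE y^4\le\sigma_\circ^2+3\sigma_\circ^4\le C\sigma^2\nu$. Hence, up to a negligible term,
\begin{equation}\label{eq:var}
\Var\, s(\bar y)=\sigma_\circ^2\,\big(1+\OO(1/\nu)\big).
\end{equation}

(a) Write $y$ as a nondecreasing function of a standard normal variable $G$. Then $S=\psi(G)$ with $\psi$ nondecreasing. We use the quantile inequality for sums of bounded independent variables \citep[see][]{MZ12}: there are absolute constants such that, for $\sigma_\circ\ge C$,
\begin{equation}\label{eq:quantile}
|y-\sigma_\circ G|\le C\,(1+y^2/\sigma_\circ^2)\qquad\text{whenever } |y|\le c\,\sigma_\circ^2.
\end{equation}
It has two consequences:
\begin{equation}\label{eq:psi}
\|\psi(G)-G\|_4\le\frac C\sigma\ \ \text{ if }\sigma\ge C, \qquad\quad |\psi(x)-\psi(x')|\le C|x-x'|+\frac{C\lambda^4}{\sigma}.
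\end{equation}
The first uses $\|s(\bar y)-y\|_4\le C$ and $\PP(|y|>c\sigma_\circ^2)\le2e^{-c\sigma^2}$. For the second, suppose first that $\sigma\ge C\lambda^2$. Then \eqref{eq:quantile} applies whenever $|y|\le y_0+1$, and $\bar y$ is constant on each side of this range. If instead $\sigma\le C\lambda^2$, then $|\psi|\le Cy_0/\sigma\le C\lambda^4/\sigma$.

By martingale representation, $\psi(B_1)=\int_0^1\gamma_t\,\rd B_t$, where
\[
\gamma_t=(1-t)^{-1/2}\,\EE\big[\psi(B_t+\sqrt{1-t}\,G)\,G\,\big|\,B_t\big]>0
\]
and $G$ is independent of $B$. Note that $\EE\gamma_t=\EE[\psi(G)G]\le1$. In the deterministic clock $\tau(t):=\int_0^t\EE\gamma_s^2\,\rd s$, the integrand becomes $\Gamma=\gamma/\sqrt{\EE\gamma^2}$, and
\[
V(1-\tau(T))=\int_0^T\frac{\Var(\gamma_t^2)}{\EE\gamma_t^2}\,\rd t.
\]
For bounded $\sigma$, the first claim holds with $a=1$. For large $\sigma$, \eqref{eq:psi} gives
\[
\EE\gamma_t\ge\frac12, \qquad \int_0^1\EE(\gamma_t-1)^2\,\rd t\le\frac C{\sigma^2}, \qquad \|\gamma_t-1\|_4\le\frac{C}{\sigma\sqrt{1-t}}.
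\]
Since $\Var(\gamma^2)\le8\EE(\gamma-1)^2+2\EE(\gamma-1)^4$, both $1-\tau(T)$ and $V(1-\tau(T))$ are $\OO(\sigma^{-2})$ at $T=1-\sigma^{-2}$. This proves the first claim.

For $1-t\le C\sigma^{-2}$, the second part of \eqref{eq:psi} gives $\gamma_t\le\bar\gamma_t:=C\lambda^4/(\sigma\sqrt{1-t})$. Hence $\Var(\gamma_t^2)/\EE\gamma_t^2\le\bar\gamma_t^2$ and $\EE\gamma_t^2\le\bar\gamma_t$. Take $T=1-d^{-C}$ with $C$ large. Then $1-\tau(T)\le v^{-2}$ and $V(1-\tau(T))\le C\lambda^9/\sigma^2$.

(b) We may assume $u\ne0$. For $|y|\le y_0$, \eqref{eq:LR} gives $W_u'(y)=u/(\nu_\circ-y)+\OO(u^2/\nu^2)$. Also $h=(u\sigma_\circ/\nu_\circ)(1+\OO(|u|/\nu))$. Because $|u|\ge1$, the relative error in \eqref{eq:var} is $\OO(|u|/\nu)$ as well. Thus, on $\{|y|\le y_0\}$ and up to a negligible term,
\[
W_u(y)-hS=\text{constant}+\OO(u^2|y|/\nu^2).
\]
Here $hS$ and the error term are bounded, and both laws give negligible mass to $\{|y|>y_0\}$. By \eqref{eq:normalize}, $H^2$ is at most $Cu^4\sigma^2/\nu^4\asymp h^4/\sigma^2$ plus a negligible term.
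\end{proof}

Split the cells into two \emph{halves} according to the parity of their position along the first axis. Each half is a product grid. On a box of $\ell$ points of such a grid, the orthogonal projection onto the polynomials of degree less than $\beta$ has entries $\OO(1/\ell)$. This is the discrete Nikolskii inequality. Let $x_i$ be the center of $I_i$, and let $g^{\square}(x)$ be the mean of $g$ over the cube of volume $1/d$ centered at $x$. For $g\in\HH$, the functions $g^{\square}$ and $\sqrt{g^{\square}}$ have $\beta$-H\"older norm $\OO(1)$ on the convex hull of the centers. Put
\[
D_1:=D\lambda^2+b^2v/\nu^2.
\]

\begin{lemma}[Pilot estimator]\label{lem:pilot}
Assume $v\ge D\lambda^2$. From the data in either half, in $\mathscr B$ or in $\mathscr Q$, one can compute $\hat g\in\HH$ such that, except with negligible probability,
\[
\max_{1\le i\le d}\Big|N\int_{I_i}\hat g-\theta_i\Big|\le C\nu\sqrt{D_1/v}.
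\]
The same holds in $\mathscr B$ with $f$ replaced by any $f'\asymp f$ such that $1-f'\asymp1-f$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pilot}]
Divide the half into boxes with sides $\asymp D^{-1/r}$, and project $(dK_i/n)_i$ onto the polynomials in each box. As an estimator of $g^{\square}(x_i)$, the fit has bias $\OO(D^{-\beta/r}+bd/N)$, and $D^{-\beta/r}=\sqrt{D/m}$. Its random part is a sum of independent terms of size $\OO(D/n)$ with total variance $\OO(D/m)$. By Bernstein's inequality, the error is $\OO(\sqrt{D_1/m})$ throughout the half, except with negligible probability. In $\mathscr Q$, fit $\sqrt{g^{\square}}$ in the same way from $\sqrt{d/m}\,Y_i/2$.

Choose $\hat g$ in a sufficiently fine finite net of $\HH$ so as to minimize the maximal distance to the fit. Then $\hat g^{\square}-g^{\square}=\OO(\sqrt{D_1/m})$ on this half. Lagrange interpolation along the first axis extends the bound to the other half, with an additional error $\OO(d^{-\beta/r})=\OO(\sqrt{D/m})$. Multiplying by $N/d=\nu\sqrt{m/v}$ gives the claim. Replacing $f$ by $f'$ changes only the constants.
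\end{proof}

\begin{lemma}[Fixed versus random sample size]\label{lem:size}
There is a constant $c_0>0$ with the following property. Let $\Theta'\subseteq\Theta$. Suppose that a sample without replacement of size $n_0:=n-\lceil v/2\rceil$ yields an estimator $\hat{\bb\theta}$ with $\sum_i\hat\theta_i=N$ such that, on $\Theta'$ and except with negligible probability,
\[
\max_i|\hat\theta_i-\theta_i|\le c_0\nu \qquad\text{and}\qquad |\hat{\bb\theta}-\bb\theta|\le\rho.
\]
Then, over $\Theta'$, we have $\Delta(\mathscr P,\mathscr B)\le C\rho/(\nu\sqrt d)+C/v$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:size}]
The total $M$ in $\mathscr B$ has the known law $\Bin(N,f)$. It satisfies $\EE|M-n|\le\sqrt v$ and $\PP(|M-n|>v/4)\le16/v$. Deleting a random unit from a sample causes no error. It is therefore enough to pass from size $n_0+j-1$ to size $n_0+j$, for $v/4\le j\le3v/4+1$, with error at most $C\rho/(\nu\sqrt{dv})$ plus a negligible term.

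Order the sample at random, compute $\hat{\bb\theta}$ from the first $n_0$ units, and condition on these units. Put $\bb u:=\hat{\bb\theta}-\bb\theta$. The remaining population $\bb\theta'$ has size $N':=N-n_0\asymp N-n$, and $j/N'\le0.6$. Chernoff bounds remain valid without replacement \citep{Ho63}, so we may assume that $\theta_i'\asymp\nu$ for all $i$ and that the two bounds on $\bb u$ hold. Let $P_j$ be the law of the counts of $j$ draws from $\bb\theta'$.

Given $\bb K\sim P_{j-1}$, add one unit to cell $i$ with weight
\[
\frac{\theta_i'+u_i-K_i}{N'-j+1}.
\]
These weights are observable, sum to one, and have a bounded absolute sum. For $c_0$ small, they are nonnegative on $\mathcal G:=\{k_i\le0.8\,\theta_i'\text{ for all }i\}$. The complement of $\mathcal G$ has negligible mass, both before and after the addition. Using an arbitrary rule when a weight is negative therefore has a negligible effect.

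We have $P_{j-1}(\bb k-\bb e_i)(\theta_i'-k_i+1)/(N'-j+1)=P_j(\bb k)k_i/j$. On $\mathcal G$, the output mass is thus $(1+\zeta(\bb k))P_j(\bb k)$, where
\[
\zeta(\bb k):=\frac1j\sum_iu_i\,\phi_i(k_i), \qquad \phi_i(k):=\frac{k}{\theta_i'-k+1}.
\]
Extend $\phi_i$ as a constant beyond $0.8\,\theta_i'$. It is then nondecreasing and $C/\nu$-Lipschitz, and $\zeta$ is bounded. Comparing total masses shows that $\EE\zeta$ is negligible under $P_j$. Hypergeometric counts are negatively associated \citep{JP83}, so nondecreasing functions of distinct counts have nonpositive covariance. Treating positive and negative $u_i$ separately, we get
\[
\Var\,\zeta\le\frac2{j^2}\sum_iu_i^2\,\Var\,\phi_i(K_i)\le\frac{C\rho^2\sigma^2}{v^2\nu^2}=\frac{C\rho^2}{\nu^2dv}.
\]
This gives the required bound on $\EE|\zeta|$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
We may assume $D\lambda^{10}\le\sqrt v$, which forces $\beta>r/2$. Since $\sqrt v=\sqrt{d\wedge v}\,\max\{1,\sigma\}$, condition \eqref{eq:A} gives
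\begin{equation}\label{eq:D1}
\frac{b^2v}{\nu^2}\le\lambda^{-16}(d\wedge v) \qquad\text{and}\qquad \frac{\lambda^8D_1}{\sqrt v}\le\lambda^{10}\e_1+\e_2.
\end{equation}

Apply Lemma~\ref{lem:pilot} with $f'=n_0/N$, and condition on the total being $n_0$, an event of probability at least $c/\sqrt v$. Lemma~\ref{lem:size} then applies with $\rho=C\nu\sqrt{dD_1/v}$ and gives $\Delta(\mathscr P,\mathscr B)\le C\sqrt{D_1/v}$. It remains to compare $\mathscr B$ with $\mathscr Q$.

Suppose first that $d\le2D\lambda^{10}$. Add a uniform variable on $(-1/2,1/2)$ to $K_i$, and replace $Y_i$ by $(1-f)Y_i|Y_i|/4$. Both operations are invertible. Let $\sigma_i^2:=\Var K_i$, and let $\varphi$ be the standard normal density. By Stirling's and Taylor's formulas, each of the two new variables has density
\[
\sigma_i^{-1}\varphi(z)\exp\big(\OO((1+|z|^3)/\sigma)\big) \qquad\text{at } f\theta_i+\sigma_iz,\quad |z|\le\sigma^{1/3},
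\]
and has mass $\OO(\sigma^{-2})$ outside this range. Hence $H^2=\OO(\sigma^{-2})$ in each cell, and $\Delta(\mathscr B,\mathscr Q)\le Cd/\sqrt v\le C\lambda^{10}\e_1$.

From now on $d>2D\lambda^{10}$, so that $D_1\lambda^8\le d\wedge v$ by \eqref{eq:D1}. Fix one half and a density $\hat g\in\HH$, and consider the populations that satisfy the bound of Lemma~\ref{lem:pilot}. Take $\theta_i^\circ:=\lfloor N\int_{I_i}\hat g\rfloor$ as reference sizes. Define $S_i$ and $h_i$ as in Lemma~\ref{lem:score}, with $u_i:=\theta_i-\theta_i^\circ$. After a known translation, the Gaussian data in this half have the law $\mathrm{Normal}(\bb h,I)$. We have
\[
|h_i|\le C\sqrt{D_1/d} \qquad\text{and}\qquad |h_iS_i|\le C|u_i|\,y_0/\nu\le C\lambda^{-2}.
\]
By Lemma~\ref{lem:score}(b), we may replace the law of the counts by the reference law tilted by $e^{\langle\bb h,\bb S\rangle}$, at a squared Hellinger cost of $\OO(D_1^2/v)$.

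Decompose $\bb h=\bb h'+\bb h''$ into a smooth part and a remainder:
\[
h_i':=2\sqrt{m/d}\,\Big(\sqrt{g^{\square}(x_i)}-\sqrt{\hat g^{\square}(x_i)}\Big), \qquad |h_i''|\le Cb\sigma/\nu\le C\sqrt{D_1/d}.
\]
Divide the half into $\asymp D_1\lambda^4$ boxes with comparable sides, each containing $\ell\asymp d/(D_1\lambda^4)$ cells. Bisect each box repeatedly along all axes until single cells are reached. Let $\Pi_j$ be the projection onto the piecewise polynomials of degree less than $\beta$ after $j$ bisections. Then $w_j\le C2^{jr}/\ell$ and $\sum_jw_j\le C$, so $\|\cdot\|_*\le C|\cdot|$. In one box, Taylor's formula gives, for $j\ge1$,
\[
|\Delta_j\bb h'|\le|\bb h'-\Pi_{j-1}\bb h'|\le C\sqrt{\ell m/d}\;2^{-j\beta}D^{-\beta/r}=C\sqrt{\ell D/d}\;2^{-j\beta}.
\]
Since $\beta>r/2$, it follows that $\|\bb h'\|_*\le C\sqrt{D_1/d}$ in each box.

Apply Lemma~\ref{lem:coupling} independently in the boxes. Use Lemma~\ref{lem:score}(a) with $a=v^{-2}$ for $\bb h'$ and with $a=1\wedge C\sigma^{-2}$ for $\bb h''$. This gives
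\begin{equation}\label{eq:total}
\sum_{\text{boxes}}\EE\langle\bb h,\bb S-\bb Z\rangle^2\le C\,D_1\lambda^4\cdot\frac{\lambda^9}{\sigma^2}\cdot\frac{D_1}d+C(1\wedge\sigma^{-2})\,\frac{d\,b^2\sigma^2}{\nu^2}=C\Big(\frac{\lambda^{13}D_1^2}{v}+\e_2^2\Big).
\end{equation}
In each box $|\bb h|\le C\lambda^{-2}$. Hence $\EE e^{\pm\lambda^2\langle\bb h,\bb S\rangle}\le C$, and the same holds for $\bb Z$. Splitting according to whether both inner products lie in $[-1,1]$, we find, up to a negligible term,
\[
\EE\big(e^{\langle\bb h,\bb S\rangle/2}-e^{\langle\bb h,\bb Z\rangle/2}\big)^2\le C\,\EE\langle\bb h,\bb S-\bb Z\rangle^2.
\]

Extend the coupling of $(\bb S,\bb Z)$ to one of $(\bb K,\bb Z)$. By \eqref{eq:normalize} and subadditivity, its tilts by $e^{\langle\bb h,\bb S\rangle}$ and by $e^{\langle\bb h,\bb Z\rangle}$ are within squared Hellinger distance of the order of \eqref{eq:total}. The first tilt preserves the conditional law of $\bb Z$ given $\bb K$, and the second preserves that of $\bb K$ given $\bb Z$. These two conditional laws do not depend on $\bb h$. They are therefore kernels between the counts and the Gaussian data in this half. By \eqref{eq:D1}, their errors are $\OO(\lambda^{10}\e_1+\e_2)$.

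Finally, let $\hat g$ be the estimator of Lemma~\ref{lem:pilot} computed from the other half, which is independent of the first. This compares $\mathscr B$ with the experiment that is Gaussian on the first half and binomial on the second. Repeating the argument on the second half, with $\hat g$ computed from the Gaussian half, compares that experiment with $\mathscr Q$.
\end{proof}

The lower bound uses a symmetry of white noise: the Bayes risk of testing between two Gaussian shifts does not change when the two prior weights are exchanged. The next lemma measures the failure of this symmetry for counts.

\begin{lemma}[Asymmetry of the testing risk]\label{lem:asym}
Let $\bb u\in\mathbb Z^\ell\setminus\{0\}$, $P_0:=\Bin(\theta_\circ,f)^{\otimes\ell}$ and $P_1:=\bigotimes_i\Bin(\theta_\circ+u_i,f)$. Put $U:=\max_i|u_i|$ and $\Lambda:=\ell\sigma_\circ^2$. Let $\mathcal R(w)$ be the Bayes error probability when the prior odds of $P_0$ to $P_1$ are $e^w$. For each $\eta>0$, there are $\Lambda_0,c>0$, depending only on $\eta$, such that the conditions
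\[
\sum_iu_i^3\ge\eta\,\ell\,U^3, \qquad \Lambda\ge\Lambda_0, \qquad \nu_\circ\ge\max\{U,\Lambda_0\}\sqrt\Lambda
\]
imply $\sup_w|\mathcal R(w)-\mathcal R(-w)|\ge c\,U/\nu_\circ$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:asym}]
We drop the subscript $\circ$. If the lemma fails, there is a sequence along which $\Lambda\to\infty$, $\nu/\sqrt\Lambda\to\infty$, $U/\nu\le\Lambda^{-1/2}$, and the supremum is $o(U/\nu)$.

Work under $P_0$. Let $W:=\sum_iW_{u_i}(y_i)$, and put
\[
\tau^2:=\sigma^2\sum_iW_{u_i}'(0)^2, \qquad c_i:=\frac{W_{u_i}'(0)}\tau, \qquad \kappa:=(1+f)\,\sigma^2\sum_ic_i^3.
\]
Since $W_u'(0)=(u/\nu)(1+\OO(U/\nu))$, we have $\tau\asymp U\sqrt\Lambda/\nu\le1$, $c_i=\OO(\Lambda^{-1/2})$ and $\kappa\asymp\Lambda^{-1/2}$. Also $\EE y^4\le C\sigma^2\nu$ and $\EE y^6\le C\sigma^2\nu^2$. The event that some $|y_i|$ exceeds $\nu/2$ thus has probability $\OO(\Lambda/\nu^4)=o(\kappa)$. Outside this event, Taylor's formula in \eqref{eq:LR} gives
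\[
\frac W\tau=\mu+X+Q+R, \qquad X:=\sum_ic_iy_i, \qquad Q:=\frac1{2\nu}\sum_ic_i(y_i^2-\sigma^2).
\]
Here $\mu$ is a constant, and $R$ is the centered version of a sum of independent terms of size $\OO(|c_i|(Uy_i^2+|y_i|^3)/\nu^2)$. Consequently,
\[
\EE R^2=\OO(U^2/\nu^3+1/\nu^2)=o(\kappa^2) \qquad\text{and}\qquad \EE Q^2=\OO(1/\nu)=o(\kappa).
\]
Each cell contributes $\OO(\sigma^2U^2/\nu^2)$ to $\tau\mu$, so $\mu=\OO(1)$.

Near the origin of the complex plane, and uniformly in $f$, the cumulant generating function of $y$ is $\mathcal K(z)=\sigma^2\{z^2/2+(1-2f)z^3/6+\OO(z^4)\}$. Moreover, $\EE[y^2e^{zy}]=(\mathcal K''+\mathcal K'^2)e^{\mathcal K}$. Using $\sigma^2/\nu=f$, we obtain, for $|t|\le\Lambda^{1/6}$,
\begin{align*}
\log\EE e^{\ii tX}&=-\frac{t^2}2+\frac{1-2f}6\,(\ii t)^3\sigma^2\sum_ic_i^3+\OO(t^4/\Lambda),\\
\frac{\EE[\ii tQe^{\ii tX}]}{\EE e^{\ii tX}}&=\frac f2\,(\ii t)^3\sigma^2\sum_ic_i^3+\OO(t^2/\nu+t^4/\Lambda).
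\end{align*}
Hence $\EE e^{\ii t(X+Q+R)}=e^{-t^2/2}\{1+\kappa(\ii t)^3/6\}+o(\kappa)(1+|t|)^C$. This estimate is trivial for $|t|>\Lambda^{1/6}$. Let $H_3(x):=x^3-3x$. By Fourier inversion, for any fixed smooth $\phi$ supported in $[-1,1]$,
\begin{equation}\label{eq:edgeworth}
\EE\big[e^{W/2}\phi(W/\tau)\big]=\int\phi(x)\,e^{\tau x/2}\varphi(x-\mu)\Big\{1+\frac\kappa6H_3(x-\mu)\Big\}\,\rd x+o(\kappa).
\end{equation}

On the other hand, $2\cosh(w/2)\,\mathcal R(w)=\EE[e^{W/2}e^{-|W-w|/2}]$, and $e^{-|w|/2}$ is the fundamental solution of $\frac14-\partial_w^2$. The left side of \eqref{eq:edgeworth} therefore equals
\[
\int2\cosh(w/2)\,\mathcal R(w)\big\{\tfrac14\phi(w/\tau)-\tau^{-2}\phi''(w/\tau)\big\}\,\rd w.
\]
For odd $\phi$, this is $o(U/(\nu\tau))=o(\kappa)$.

Now $e^{\tau x/2}\varphi(x-\mu)$ is a multiple, of order one, of $e^{\mu'x}\varphi(x)$, where $\mu':=\mu+\tau/2$. Taking a nonzero odd $\phi$ with $x\phi(x)\ge0$ in \eqref{eq:edgeworth} shows that $\mu'=\OO(\kappa)$. Taking next an odd $\phi$ with $\int x\phi\varphi=0$ and $\int x^3\phi\varphi=1$ gives $\kappa/6=o(\kappa)$, a contradiction.
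\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Start from a population whose cell sizes are $\lfloor N/d\rfloor$ or $\lceil N/d\rceil$. Arrange it so that all cells contained in $[0,1/2]\times[0,1]^{r-1}$ have the same size $\theta_\circ$. Among these cells, choose $k$ disjoint blocks of $\ell$ cells. Each block is either left unchanged or perturbed by
\[
\bb u=(2\bb a,-\bb a,-\bb a), \qquad \bb a\in\N_0^{\ell/3}.
\]
This preserves $N$ and gives a set $\Theta'$ of $2^k$ populations. Suppose for the moment that $\Theta'\subseteq\Theta$, that Lemma~\ref{lem:asym} applies, and that $U\le c_0\nu$.

Give the blocks independent priors with odds $e^w$. In $\mathscr B$, the posterior is a product, so the blockwise Bayes rule stochastically minimizes the number of misclassified blocks. That number has the law $\Bin(k,\mathcal R(w))$. The same argument applies in $\mathscr Q$, where the resulting law is unchanged when $w$ is replaced by $-w$. Use the indicator of making more than a given number of errors as the loss. It follows that $2\Delta(\mathscr B,\mathscr Q)$ is at least the Kolmogorov distance between $\Bin(k,\mathcal R(w))$ and $\Bin(k,\mathcal R(-w))$.

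For two binomial laws with success probabilities $x$ and $x'$, this distance equals the total variation distance. It is at least $c\min\{1,\sqrt k\,|x-x'|\}$ by \citet[Theorem~1]{Ko24}. Now apply Lemma~\ref{lem:size}, with the unperturbed population as estimator and $\rho=\sqrt{k\ell}\,U$. We obtain
\begin{equation}\label{eq:lower}
\Delta(\mathscr P,\mathscr Q)\ge c\min\Big\{1,\frac{\sqrt k\,U}\nu\Big\}-C\sqrt{\frac\ell d}\;\frac{\sqrt k\,U}\nu-\frac Cv.
\end{equation}
Let $C_1$ be a large constant. There are two cases.

Suppose that $C_1\e_2\ge1\wedge\e_1$. Take $a_i:=\lfloor(b-1)/2\rfloor$ and $\ell:=3\lceil\Lambda_0/\sigma_\circ^2\rceil$. Then $\Theta'\subseteq\Theta$, with $g=1$. We have $U\asymp b$ and $\sqrt\Lambda\asymp1+\sigma$, so the conditions of Lemma~\ref{lem:asym} and the bound $U\le c_0\nu$ follow from \eqref{eq:A}. We may take $k\asymp\min\{d,v,\nu^2/b^2\}$. Then $\sqrt k\,U/\nu\asymp1\wedge\e_2$.

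Suppose instead that $C_1\e_2<1\wedge\e_1$. Take $k\asymp D\wedge\sqrt v$, and let each block consist of three congruent cubes made of $\ell/3\asymp d/k$ cells. On one such cube, let $\chi$ be a rescaled copy of a fixed nonnegative smooth bump, with height $c_1\sqrt{k/m}$. Put $a_i:=\lfloor N\int_{I_i}\chi\rfloor$. For small $c_1$, adding translates of $2\chi,-\chi,-\chi$ to the uniform density, in any set of blocks, gives a member of $\HH$. The rounding errors are at most $3$, so $\Theta'\subseteq\Theta$. Here $\Lambda\asymp v/k\ge c\sqrt v$, and
\[
\frac\nu{\sqrt\Lambda}\asymp b\,\sqrt{\frac{d\wedge v}k}\;\frac{1\wedge\e_1}{\e_2}\ge c\,C_1.
\]
For large $C_1$, both the maximum and the average of the $a_i$ are therefore $\asymp c_1\nu/\sqrt\Lambda$. By Jensen's inequality, $\sum_iu_i^3=6\sum_ia_i^3\ge c\,\ell\,U^3$. So Lemma~\ref{lem:asym} applies, $U\le c_0\nu$, and $\sqrt k\,U/\nu\asymp k/\sqrt v\asymp1\wedge\e_1$.

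In both cases, $\sqrt k\,U/\nu\asymp\min\{1,\e_1+\e_2\}\ge v^{-1/2}$ and $\ell/d\le C/(D\wedge\sqrt v)$. For $m_0$ large, the first term in \eqref{eq:lower} dominates the other two.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:thresholds}]
In case (i), $\e_1\asymp n^{r/(2\beta+r)-1/2}$ and $\e_2\asymp\min\{d^{3/2},d\sqrt n\}/N$. In case (ii), $m\asymp N^{2-\alpha}$, $v\asymp N^\alpha$ and $d=\OO(v)$. Hence $\e_1\asymp N^{(2-\alpha)r/(2\beta+r)-\alpha/2}$ and $\e_2\asymp d^{3/2}/(N-n)$. The claims follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:iid}]
(i) Replicate every unit $T$ times. This leaves $\bb p$ unchanged and replaces $(N,b)$ by $(TN,Tb)$. Draw $n':=\lceil m\rceil-1$ units, and let $T\to\infty$. The hypergeometric law tends to the multinomial law. The new values of $m$ and $v$ tend to $n'<v/(1-f)^2$, and that of $b/\nu$ tends to $(1-f)b/\nu$. Hence \eqref{eq:A} persists, after increasing $m_0$ by one, and $\e_1,\e_2$ grow by at most a constant factor. The white noise models with $m$ and with $n'$ differ by $\OO(m^{-1/2})$ in total variation. Now apply Theorem~\ref{thm:upper} twice.

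(ii) Take $b=3$ and $d\asymp n^C$ with $C$ large. Replacing $g$ by its cell averages changes both experiments by $\OO(\sqrt n\,d^{-(\beta\wedge1)/r})=o(1)$. Every $g\in\HH$ can be rounded to a member of $\Theta$. Let $N\to\infty$ in Theorem~\ref{thm:upper}, with $n$ and $d$ fixed, and then let $n\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:noisy}]
We show that the kernels given by Corollary~\ref{cor:iid}(ii) for the larger class $\HH(\beta,2L)$ also work for $\overline{\mathscr P}$ and $\overline{\mathscr Q}$. It suffices to consider an arbitrary sequence of populations, with $n\to\infty$. Constants may now depend on $\gamma$ and $\mathcal C$.

Let $\bb X=(X_1,\dots,X_n)$ be an independent sample from $\bar g$. Let $Y=2\sqrt{n\bar g}+\xi$, where $\xi$ is white noise. Couple them so that, outside an event of probability $o(1)$, $Y$ is the output of the kernel applied to $\bb X$. Let $R_n(\bb X)$ be the density of the law in $\overline{\mathscr P}$ with respect to that of $\bb X$. Let $R_n'(Y)$ be the density of the law in $\overline{\mathscr Q}$ with respect to that of $Y$. We will prove that
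\begin{equation}\label{eq:goal}
\EE R_n^2+\EE R_n'^2\le C \qquad\text{and}\qquad R_n-R_n'\to0\ \text{ in probability}.
\end{equation}
Tilting the coupling by $R_n$ then gives $\delta(\overline{\mathscr P},\overline{\mathscr Q})\to0$. The other deficiency is handled by exchanging the roles of $\bb X$ and $Y$.

We first show that the kernel preserves linear statistics. Let $\phi$ be a fixed polynomial minus its mean under $\bar g$, and put $\mathbb G_n\phi:=n^{-1/2}\sum_i\phi(X_i)$. For large $n$, the density $\bar g(1+\phi/\sqrt n)$ belongs to $\HH(\beta,2L)$. Its likelihood ratios against $\bar g$ in the two experiments satisfy
\[
\log T_n=\mathbb G_n\phi-\tfrac12\textstyle\int\phi^2\bar g+o_{\PP}(1), \qquad \log T_n'=\xi(\phi\sqrt{\bar g})-\tfrac12\int\phi^2\bar g+o_{\PP}(1),
\]
and they are bounded in $L^2$. The kernel is also accurate at this alternative. Hence $\EE[(T_n-T_n')F(T_n')]\to0$ for every bounded continuous $F$. In any joint limit, $\EE[T\,|\,T']=T'$, and $T,T'$ have the same lognormal law. Therefore $T=T'$, which shows that
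\begin{equation}\label{eq:linear}
\mathbb G_n\phi-\xi(\phi\sqrt{\bar g})\to0\quad\text{in probability}.
\end{equation}

Next, put $\psi_u:=g_u/\bar g-1$, and let $\pi$ be a uniform permutation of the units. Then
\[
R_n=\EE_\pi\prod_{i=1}^n\big(1+\psi_{\pi(i)}(X_i)\big)=\sum_{j=0}^nR_{n,j}.
\]
Here $R_{n,j}$ is the sum, over all $j$-subsets of the sample, of the completely degenerate kernel $k_j(x_1,\dots,x_j):=\EE_\pi\prod_{i\le j}\psi_{\pi(i)}(x_i)$. Inner products and norms of these functions are taken with respect to $\bar g$ and its powers. Since $\binom nj\le f^j\binom Nj$, we have, for $1<z<1/\gamma$,
\begin{equation}\label{eq:perm}
\sum_jz^j\,\EE R_{n,j}^2\le\sum_j(zf)^j\binom Nj\|k_j\|^2=\frac{\mathrm{perm}\,M}{N!}\le\frac1{\det(I-zfA)}\le C,
\end{equation}
where $M_{uu'}:=1+zf\langle\psi_u,\psi_{u'}\rangle$.

The permanent bound is due to \citet{HN24}, and its proof is short. If $\bb w$ is a complex normal vector with covariance $M$, then
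\[
\mathrm{perm}\,M=\EE\prod_u|w_u|^2\le\EE(|\bb w|^2/N)^N.
\]
The right side is $N!$ times the complete symmetric polynomial of degree $N$ in the eigenvalues of $M/N$. The nonzero eigenvalues are $1$ and those of $zfA$, which gives the determinant. The last step of \eqref{eq:perm} uses $\mathrm{tr}\,A\le C$.

On the Gaussian side, writing $\mathcal I_j$ for the multiple Wiener integral with respect to $\xi$, a comparison of Laplace transforms gives
\[
R_n'=\sum_{j\ge0}\frac{(-f/2)^j}{j!}\,\mathcal I_{2j}(A^{\otimes j}).
\]
The squared norms of these terms, weighted by $z^{2j}$, sum to $\det(I-z^2f^2A^2)^{-1/2}\le C$. Thus both orthogonal series are bounded in $L^2$ and have uniformly small tails. It remains to compare their terms of a fixed degree.

Put $a(x,x'):=N^{-1}\sum_u\psi_u(x)\psi_u(x')$, so that $A$ has the kernel $a(x,x')\sqrt{\bar g(x)\bar g(x')}$. Expand $k_j$ by M\"obius inversion over the partitions of $\{1,\dots,j\}$. Partitions with a singleton contribute nothing, because $\sum_u\psi_u=0$. Among the others, the pairings dominate, and uniformly in $x_1,\dots,x_j$,
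\[
n^{j/2}k_j=\sum_{\text{pairings}}\ \prod_{\{i,i'\}}\big(-f\,a(x_i,x_{i'})\big)+\OO_j(N^{-1/2}).
\]
The remainder is completely degenerate. Hence the odd terms $R_{n,2j+1}$ tend to zero in $L^2$, and
\[
R_{n,2j}=\frac{(-f/2)^j}{j!}\,n^{-j}\sum_{i_1,\dots,i_{2j}\text{ distinct}}a(X_{i_1},X_{i_2})\cdots a(X_{i_{2j-1}},X_{i_{2j}})+o_{L^2}(1).
\]

By compactness of $\mathcal C$ and $\HH$, the kernel $a$ can be approximated in $L^2$, to any given accuracy, by $\sum_{l,l'\le J}c_{ll'}\,\phi_l\otimes\phi_{l'}$. Here $J$ and the coefficients are bounded, and the $\phi_l$ are as in \eqref{eq:linear}. For such a kernel, $\mathcal I_{2j}(A^{\otimes j})$ is a Wick polynomial in the variables $\xi(\phi_l\sqrt{\bar g})$. By inclusion--exclusion and the law of large numbers, the normalized sum over distinct indices is the same polynomial in the $\mathbb G_n\phi_l$, up to $o_{\PP}(1)$ \citep{RV80}. By \eqref{eq:linear}, the two differ by $o_{\PP}(1)$. This proves \eqref{eq:goal}.
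\end{proof}

\end{document}
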